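# CFS: Calibrated Flow Smoothing and the Optimal $\ell_\infty$ Certificate for Point Cloud Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Point cloud models process very large scans, and an adversary who moves every point slightly can change their predictions. The radius that randomized smoothing certifies against this $\ell_\infty$ attack decays as $N^{-1/2}$ in the number of points, and this decay has been regarded as unavoidable. We show that it can be avoided for all permutation-invariant models, and we determine the optimal radius. Suppose smoothing may move each point by $\delta$, and let $n_Q$ count the points in cell $Q$ of a grid of side $\delta$. Then, for any fixed top-class probability, the best radius that can be certified throughout a neighborhood of a given cloud has order

$$\delta\,\Big(\sum_{Q:\,n_Q>0}4^{\log^* n_Q}\Big)^{-1/2},$$

where $\log^*$ is the iterated logarithm. One scheme, calibrated flow smoothing (CFS), attains this order at every cloud. The matching impossibility result covers every smoothing scheme, including input-dependent ones. For dense clouds in the unit ball, the optimal worst-case radius is $\Theta(\delta^{5/2}\,2^{-\log^*(N\delta^3)})$.

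## 1. Introduction

Neural networks on point clouds (Qi et al., 2017) are a standard tool in 3D perception, and small displacements of the input points can mislead them (Xiang et al., 2019). Randomized smoothing (Lecuyer et al., 2019; J. Cohen et al., 2019) gives robustness guarantees that do not depend on the architecture. Chu et al. (2022) developed it into the TPC framework, which certifies point cloud models against rotation, shearing, twisting and tapering.

TPC scales poorly, however, when each point may move independently by a distance $r$. Its certified $\ell_\infty$ radius is proportional to $N^{-1/2}$, and its certified accuracy at $r=0.01$ falls from $70.9\%$ with 16 points to $47.0\%$ with 256 points. A similar factor $\sqrt N$ appears in the number of parameter samples it needs for tapering. Citing the impossibility theorem of Yang et al. (2020), Chu et al. conclude in their Appendix C that the $\ell_\infty$ rate cannot be improved.

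In this paper, we show that it can. The impossibility theorem concerns arbitrary classifiers on $\mathbb R^{3N}$, whereas point cloud classifiers are designed to ignore the order of the points. We propose calibrated flow smoothing (CFS), which exploits this symmetry. CFS returns a cloud with all $N$ points, each within $\delta$ of its original position. It therefore preserves the prediction of any base classifier that is robust at radius $\delta$.

For example, on a scan of a surface that meets $O(\delta^{-2})$ grid cells, CFS certifies a radius $\Omega(\delta^2 2^{-\log^*N})$. Since $\log^*N\le5$ for $N\le 2^{65536}$, denser sampling costs almost nothing. The remaining dependence on $N$ is necessary, including the base $2$. Table 1 summarizes the comparison.

| Base classifier | Smoothing | Best radius for fixed $\delta$, as $N\to\infty$ |
|---|---|---|
| Arbitrary | Arbitrary | $N^{-1/2}$ (Yang et al., 2020) |
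| Permutation invariant | Additive noise | $N^{-1/2}$ (Theorem 4.4) |
| Permutation invariant | Arbitrary | $2^{-\log^*N}$ (Corollary 4.3) |

*Table 1. Order of the worst-case certified $\ell_\infty$ radius.*

Our **contributions** are the following.

- We construct CFS and prove a certificate in which the dimension $3N$ is replaced by $\sum_Q4^{\log^*n_Q}$, summed over occupied cells.
- We prove that no smoothing scheme improves this certificate by more than a constant factor throughout a neighborhood of any cloud.
- We show that additive noise cannot achieve the improvement, and we extend the certificate to semantic transformations and part segmentation.

The results are theoretical. Our constants are large, and we do not claim better certified accuracy at the sizes of current benchmarks.

### Related Work

**Limits of Randomized Smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) established the curse of dimensionality for $\ell_\infty$ certificates. The last of these also covers input-dependent noise. Our conversion from Hellinger distance to a certificate is an instance of the $f$-divergence approach of Dvijotham et al. (2020).

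**Certified Robustness of Point Cloud Models.** Lorenz et al. (2021) verify specific networks by linear relaxation. Liu et al. (2021) use subsampling against attacks on a few points. TPC and 3DeformRS (Pérez S. et al., 2022) smooth over transformation parameters and use Gaussian noise for general displacements. Schuchardt and Günnemann (2022) initiated the use of invariance in smoothing certificates. They keep the noise Gaussian, and for permutations they certify the union of the permuted copies of the usual $\ell_2$ ball.

**Sources of the Techniques.** Our counting step is a version of private quasi-concave optimization. The recursion on logarithms of interval lengths is due to Beimel et al. (2013). E. Cohen et al. (2023) proved that the optimal error of that one-dimensional problem is $\widetilde\Theta(2^{\log^*n})$ under approximate differential privacy. We adapt their doubling construction, which builds on Bun et al. (2015). We need a sampler that never errs, is Lipschitz in Hellinger distance and loses no lower-order factors, so we give a full proof.

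Smoothing by a random flow on a grid is due to Levine and Feizi (2020). Calibrating noise to a privately estimated scale appears in Dwork and Lei (2009). Our final hypothesis test is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). The main new ingredient is a two-way reduction, losing only constants, between smoothing an unordered cloud and solving one counting problem per occupied cell.

## 2. Per-Point Attacks on Point Cloud Models

Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^3$, and $B(a,t)$ is the closed ball in this norm, empty for $t<0$. The letters $c,C$ denote positive constants, which are absolute unless a subscript indicates a dependence.

### 2.1 Unordered Point Clouds

A cloud is a multiset $x=\{x_1,\dots,x_N\}$ in $\mathbb R^3$, and $\mathcal X_N$ is the space of clouds. We identify $x$ with its counting measure, so $x(S)$ is the number of its points in $S$. A permutation-invariant classifier is a measurable map $h:\mathcal X_N\to\mathcal Y$ to a finite label set. The $\ell_\infty$ norm induces the bottleneck distance

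$$d(x,x')=\min_{\pi\in S_N}\max_i\|x_i-x'_{\pi(i)}\|.$$

We extend this metric to finitely supported nonnegative measures of equal mass: $d(\mu,\mu')\le t$ if some coupling moves no mass farther than $t$. By the weighted form of Hall's theorem, this holds exactly when

$$\mu(S)\le\mu'(\{a:\operatorname{dist}(a,S)\le t\})\quad\text{for every nonempty }S\subseteq\operatorname{supp}\mu. \tag{1}$$

Hall's theorem also shows that the two definitions agree on clouds.

### 2.2 Threat Model and Certification Goal

The adversary replaces $x$ by any $x'$ with $d(x,x')\le r$. This includes every transformation that moves no point by more than $r$.

**Definition 2.1 (Smoothing scheme).** A smoothing scheme is a Markov kernel $K$ that assigns to each $x\in\mathcal X_N$ a distribution $K_x$ on $\mathcal X_N$. It is **$\delta$-faithful** if $K_x(\{y:d(x,y)\le\delta\})\ge2/3$ for all $x$. The smoothed classifier is

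$$g(x)=\arg\max_{l\in\mathcal Y}q(l\mid x),\qquad q(l\mid x)=K_x(h^{-1}(l)).$$

Faithfulness says exactly that every base classifier that is constant within distance $\delta$ of $x$ keeps its label with probability at least $2/3$. It excludes schemes that gain robustness by discarding content. Subsampling, for instance, can erase a small object from a large scan.

**Definition 2.2 (Certified radius).** For $p\in(1/2,1)$, let $R_p(K,x)$ be the supremum of those $r\ge0$ for which

$$K_x(E)\ge p\ \text{ and }\ d(x,x')\le r\quad\Longrightarrow\quad K_{x'}(E)\ge1/2$$

holds for all clouds $x'$ and all measurable $E\subseteq\mathcal X_N$.

This is the largest radius that can be certified from permutation invariance and a top-class probability $p$. Our goal is to determine its best possible order over faithful schemes.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and put $\log^*n=\min\{j\ge0:\operatorname{tow}(j)\ge n\}$.

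**Definition 2.3 (Effective dimension).** Set $\omega(0)=0$ and $\omega(n)=4^{\log^*n}$ for $n\ge1$. The cells are the cubes $\delta(a+[0,1)^3)$ with $a\in\mathbb Z^3$. The effective dimension of $x$ is

$$D_\delta(x)=\sum_{\text{cells }Q}\omega(x(Q)).$$

## 3. Calibrated Flow Smoothing for Point Cloud Models

In this section, we describe the three components of CFS and then assemble them. We rescale space so that $\delta=560$ and work on the lattice $\mathbb Z^3$.

An attack moves mass between neighboring lattice nodes, in an amount controlled by the local number of points. We hide this movement with a random flow of comparable size. The size must be chosen locally, because noise suited to a dense region would destroy a sparse one. It must also be chosen stably, because the size itself could reveal the attack.

### 3.1 Stable Counting

An arbitrarily small attack can change the number of points in a ball by any amount. We therefore ask only for a number between the counts in two concentric balls.

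A **profile** is a bounded nondecreasing function $F:\mathbb R\to\mathbb Z_{\ge0}$. Two profiles are **$r$-close** if $F(t)\le F'(t+r)$ and $F'(t)\le F(t+r)$ for all $t$. We measure stability by the Hellinger distance,

$$H^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2.$$

**Theorem 3.1.** *There is a randomized sampler that, given a profile $F$, always returns an integer in $[F(0),F(1)]$. Its output laws $P,P'$ on any $r$-close profiles $F,F'$ satisfy*

$$H^2(P,P')\le10^4\,\omega\big(\max\{F(2),F'(2)\}\big)\,r^2.$$

The proof is in Appendix B.1.

### 3.2 Attacks as Flows

Define the trilinear histogram of a cloud by

$$\nu_x(a)=\sum_{i=1}^N\prod_{k=1}^3(1-|x_{i,k}-a_k|)_+,\qquad a\in\mathbb Z^3.$$

Each point spreads unit mass over nodes within distance $1$, so $d(x,\nu_x)\le1$.

A **flow** $V$ assigns a real number $V(a,k)$ to each edge from $a$ to $a+e_k$, with finitely many nonzero values. It changes the mass by

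$$\partial V=\sum_{a,k}V(a,k)\,(\mathbf 1_{a+e_k}-\mathbf 1_a).$$

**Lemma 3.2.** *If $d(x,x')\le r\le1$, then $\nu_{x'}-\nu_x=\partial V$ for a flow with $|V(a,k)|\le r\,x(B(a,2))$.*

### 3.3 Reconstruction

Fix $\kappa=1/(6\cdot9^3)$. Let $L\ge0$ and $Y$ be finitely supported functions on $\mathbb Z^3$. A nonnegative measure $\mu$ on $\mathbb Z^3$ is **consistent** with $(L,Y)$ if there is a flow $Z'$ such that

$$\mu=Y-\partial Z',\qquad |Z'(a,k)|\le\kappa L_a,\qquad \mu(B(a,4))\ge L_a\quad\text{for all }a,k. \tag{2}$$

The next lemma shows that these constraints locate all of the mass, however unevenly it is distributed.

**Lemma 3.3.** *Any two measures consistent with the same pair $(L,Y)$ are at distance at most $15$.*

**Lemma 3.4.** *Suppose a finitely supported measure $\mu$ is within distance $R$ of some $N$-point cloud. From $\mu$ and $R$ alone, one can construct an $N$-point cloud $y$ with $d(\mu,y)\le34R$.*

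Lemmas 3.2–3.4 are proved in Appendix B.2.

### 3.4 The Smoothing Scheme

**Definition 3.5 (CFS).** On input $x$, perform the following steps.

1. **Calibrate.** Independently for each $a\in\mathbb Z^3$, apply Theorem 3.1 to $F_a(t)=x(B(a,2+t))$. This gives an integer $L_a$ with $x(B(a,2))\le L_a\le x(B(a,3))$.
2. **Add a flow.** Draw independent $\zeta(a,k)$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put $Z(a,k)=\kappa L_a\zeta(a,k)$ and $Y=\nu_x+\partial Z$.
3. **Reconstruct.** Take the lexicographically smallest $Z'$ satisfying (2) with $\mu=Y-\partial Z'\ge0$.
4. **Round.** Apply Lemma 3.4 to $\mu$ with $R=16$, and output the resulting cloud.

Steps 3 and 4 use only $(L,Y)$. If $x$ occupies $M$ cells, then only $O(M)$ of the $L_a$ can be nonzero. Step 3 is thus a linear programming problem with $O(M)$ variables and constraints.

## 4. Certifying Point Cloud Models against Per-Point Attacks

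In this section, we state the certificate and its optimality. We then treat additive noise, semantic transformations and segmentation.

### 4.1 The Certificate

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for all $N$ and $\delta>0$, the CFS scheme $K$ has the following properties.*

1. *Its output $y$ on input $x$ always satisfies $d(x,y)\le\delta$.*
2. *For all clouds $x,x'$, we have $H(K_x,K_{x'})\le C_0\sqrt{D_\delta(x)}\;d(x,x')/\delta$.*
3. *If $q(l_A\mid x)\ge p_A>p_B\ge\max_{l\ne l_A}q(l\mid x)$, then $g(x')=l_A$ whenever*

$$d(x,x')<\frac{\delta\,(\sqrt{p_A}-\sqrt{p_B})}{C_0\sqrt{2D_\delta(x)}}. \tag{3}$$

The proof is in Appendix B.3. The class probabilities can be estimated by Monte Carlo sampling as usual. If the base classifier is robust at radius $\delta$ around $x$, then every sample returns its label.

### 4.2 Optimality near Every Cloud

A scheme can favor one chosen cloud by being constant on the ball of radius $\delta$ around it. Optimality must therefore be stated over a neighborhood, and a radius of order $\delta$ suffices.

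**Theorem 4.2.** *For every $p\in(1/2,1)$ there are constants $A_p,C_p$ with the following property. For every $N$, every $\delta>0$, every $\delta$-faithful scheme $K$ and every $x\in\mathcal X_N$, there is a cloud $x^0$ with*

$$d(x,x^0)\le A_p\delta\qquad\text{and}\qquad R_p(K,x^0)\le\frac{C_p\,\delta}{\sqrt{D_\delta(x)}}.$$

The idea is that a group of $n$ points can act as a lever. Faithfulness at scale $\delta$ forces the output to reveal a hidden displacement of the group at the smaller scale $\delta2^{-\log^*n}$. Different groups contribute separate evidence about an attack, and these contributions add in squares. Appendix B.4 contains the full proof.

**Corollary 4.3.** *Fix $p\in(1/2,1)$, and take suprema over $\delta$-faithful schemes. For every cloud $x$,*

$$\sup_K\ \inf_{x^0:\,d(x,x^0)\le A_p\delta}R_p(K,x^0)=\Theta_p\Big(\frac{\delta}{\sqrt{D_\delta(x)}}\Big).$$

*Moreover, if $\delta$ is at most a constant depending only on $p$, and $M=\min\{N,\delta^{-3}\}$, then*

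$$\sup_K\ \inf_{x\text{ in the Euclidean unit ball}}R_p(K,x)=\Theta_p\Big(\frac{\delta}{\sqrt M\;2^{\log^*(N/M)}}\Big).$$

*CFS attains both orders.*

The rate $\delta/\sqrt N$ is thus correct until there are enough points to fill the cells. After that point, exponentiating the number of points per cell only halves the expression above. The proof is in Appendix B.5.

### 4.3 Additive Noise

Adding independent copies of $\delta\zeta$ to all coordinates certifies a radius of order $\delta/\sqrt N$, by Lemma A.1. Permutation invariance does not improve this order for any additive noise, even with correlated coordinates.

**Theorem 4.4.** *Let $\delta<1/2$ and $p\in(1/2,1)$. Let $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ have any input-independent law with $\Pr[\max_i\|\epsilon_i\|\le\delta]\ge2/3$. There are a list $x$ of points in $\{\pm e_1/2\}$, a list $x'$, and a permutation-invariant set $E$ such that*

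$$\max_i\|x_i-x_i'\|\le9\Big\lceil\frac1{1-p}\Big\rceil\frac{\delta}{\sqrt N},\qquad\Pr[x+\epsilon\in E]\ge p,\qquad\Pr[x'+\epsilon\in E]<\frac12.$$

The hypothesis on $\epsilon$ is faithfulness at a cloud whose points coincide. The cloud in the conclusion occupies at most two cells, so CFS certifies it with radius $\Omega_p(\delta2^{-\log^*N})$. See Appendix B.6 for the proof.

### 4.4 Semantic Transformations

TPC, following Li et al. (2021), handles transformations such as tapering by certifying a grid of parameters. We can use Theorem 4.1 at each grid node.

**Corollary 4.5.** *Suppose $d(\phi(x,\alpha),\phi(x,\beta))\le\Lambda\|\alpha-\beta\|_\infty$ and $D_\delta(\phi(x,\alpha))\le D$ for all $\alpha,\beta\in[-R,R]^k$. Fix $k$ and $p_A>p_B$. There is a grid of $O((1+\Lambda R\sqrt D/\delta)^k)$ parameters with the following property. If the probability condition of Theorem 4.1 holds with the same label $l_A$ at every grid node, then $g(\phi(x,\alpha))=l_A$ throughout $[-R,R]^k$.*

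*Proof.* Choose the grid spacing to be at most $\delta(\sqrt{p_A}-\sqrt{p_B})/(2\Lambda C_0\sqrt D)$ and apply (3) at the nearest node. ∎

For tapering in the unit ball, one can take $\Lambda=1/2$. The factor $\sqrt N$ in the grid size of TPC is then replaced by $\sqrt D$.

### 4.5 Part Segmentation

A permutation-equivariant model labels the point $x_i$ by a function $f(x_i,x^{-i})$, where $x^{-i}$ is the multiset of the other points. We smooth it by applying CFS to $x^{-i}$ and adding independent copies of $\delta\zeta$ to the three coordinates of $x_i$.

**Corollary 4.6.** *The smoothed label of each point satisfies (3) with its own class probabilities, with $C_0$ replaced by $\sqrt{C_0^2+8}$ and $d(x,x')$ replaced by $\max_j\|x_j-x_j'\|$.*

*Proof.* Write $r=\max_j\|x_j-x'_j\|$. By Lemma A.1 and Theorem 4.1, the squared Hellinger distance between the two noisy inputs is at most $(3\pi^2/4+C_0^2D_\delta(x^{-i}))r^2/\delta^2$. Now use $D_\delta(x)\ge\max\{1,D_\delta(x^{-i})\}$ and Lemma A.1(e). ∎

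## 5. Conclusion

We have determined, near every cloud and up to constant factors, the largest $\ell_\infty$ radius that faithful smoothing can certify for permutation-invariant models. It depends on the number of occupied cells, and on the sampling density only through $2^{\log^*n}$. The impossibility result concerns certificates based on class probabilities, so it does not restrict white-box verification. Two questions remain open: the optimal dependence on $p$ as $p\to1$, and whether the same rate can be attained with constants small enough for practical use.

## A. Generic Lemmas

### A.1 Hellinger Distance

**Lemma A.1.**

*(a) Applying the same measurable map to two distributions does not increase $H$.*

*(b) Consider two joint laws of a pair $(U,U')$, with $U$ discrete. Their $H^2$ is at most the $H^2$ between the laws of $U$, plus the supremum of the $H^2$ between the conditional laws of $U'$ given $U=u$. The supremum is over values $u$ that are possible under both laws. Also, $H^2$ is subadditive over independent products.*

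*(c) If $\zeta$ has density $\cos^2(\pi z/2)$ on $[-1,1]$, the laws of $\zeta$ and $\zeta+s$ satisfy $H\le\pi|s|/2$.*

*(d) Let $u,u'$ be nonnegative vectors. Suppose each has at most $m$ nonzero entries and some entry at least $s>0$, and that $\|u-u'\|_\infty\le r$. Then the distributions proportional to $u_j^2$ and $u_j'^2$ satisfy $H^2\le8mr^2/s^2$.*

*(e) Under the probability condition of Theorem 4.1, $H(K_x,K_{x'})<(\sqrt{p_A}-\sqrt{p_B})/\sqrt2$ implies $g(x')=l_A$.*

*Proof.* Part (a) is the data processing inequality.

For (b), use $H^2=2-2\int\sqrt{dP\,dP'}$. The joint $H^2$ equals the marginal $H^2$ plus $\sum_u\sqrt{P(u)P'(u)}\,H_u^2$, where $H_u$ is the conditional distance. These weights sum to at most $1$. For products, the integrals $\int\sqrt{dP\,dP'}$ multiply.

For (c), the function $f(z)=\cos(\pi z/2)\mathbf 1_{[-1,1]}(z)$ is absolutely continuous, so $\|f(\cdot-s)-f\|_2\le|s|\,\|f'\|_2=\pi|s|/2$.

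For (d),

$$H=\Big\|\frac{u}{\|u\|_2}-\frac{u'}{\|u'\|_2}\Big\|_2\le\frac{2\|u-u'\|_2}{\|u\|_2}\le\frac{2\sqrt{2m}\,r}{s}.$$

For (e), write $q_l,q_l'$ for the class probabilities at $x,x'$. If $q'_l\ge q'_{l_A}$ for some $l\ne l_A$, then by (a),

$$H^2\ge\Big(\sqrt{q_{l_A}}-\sqrt{q'_{l_A}}\Big)^2+\Big(\sqrt{q'_l}-\sqrt{q_l}\Big)^2\ge\tfrac12\big(\sqrt{p_A}-\sqrt{p_B}\big)^2.\qquad∎$$

### A.2 Effective Dimension

**Lemma A.2.** *Let $A\ge1$ be an integer.*

*(a) $\omega(An)\le4A^2\omega(n)$ for all integers $n\ge0$.*

*(b) Suppose each set of a family $(B_i)$ meets at most $A$ cells, and each cell meets at most $A$ of the sets. Then $\sum_i\omega(x(B_i))\le4A^3D_\delta(x)$.*

*(c) If $d(x,x')\le A\delta$, then $D_\delta(x')\le C_AD_\delta(x)$.*

*Proof.* For $n\ge1$ we have $2n\le2^n$, so $\omega(2n)\le4\omega(n)$. Iterating $\lceil\log_2A\rceil$ times proves (a).

The count $x(B_i)$ is at most $A$ times the largest count of a cell meeting $B_i$. Hence $\omega(x(B_i))\le4A^2\sum_{Q\cap B_i\ne\emptyset}\omega(x(Q))$, and summing over $i$ proves (b).

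For (c), let $B_Q$ be the closed $A\delta$-neighborhood of the cell $Q$. Then $x'(Q)\le x(B_Q)$, and (b) applies with a constant depending only on $A$. ∎

## B. Proofs of the Main Results

### B.1 Proof of Theorem 3.1: Stable Counting

Fix a center $t_0$. For $t\ge0$ and $S\subseteq\mathbb R$, define

$$I_F(t)=[F(t_0-t),F(t_0+t)],\qquad\tau_F(S)=\inf\{t\ge0:I_F(t)\cap S\ne\emptyset\},$$

with $\inf\emptyset=\infty$. If $F,F'$ are $r$-close, then $I_F(t)\subseteq I_{F'}(t+r)$, and symmetrically. Therefore

$$\big|(s-\tau_F(S))_+-(s-\tau_{F'}(S))_+\big|\le r\quad\text{for all }s,S. \tag{4}$$

**The direct sampler.** Given $s>0$, choose $v\in\mathbb Z$ with probability proportional to the square of $u_v=(s-\tau_F(\{v\}))_+$. We have $u_{F(t_0)}=s$, and the output lies in $I_F(s)$. By (4) and Lemma A.1(d),

$$H^2\le8\big(1+\max\{F(t_0+s),F'(t_0+s)\}\big)\,r^2/s^2. \tag{5}$$

**The recursion.** Call a sampler an $(n,T,\Lambda)$-sampler if, on profiles with values in $\{0,\dots,n\}$, it always returns an integer in $[F(0),F(T)]$ and satisfies $H^2\le\Lambda r^2$ for $r$-close inputs. By (5) with $t_0=s=1$, there is a $(1,2,16)$-sampler.

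We claim that, for every $s>0$, an $(n,T,\Lambda)$-sampler yields a $(2^n,\,2T+4s,\,\Lambda+40/s^2)$-sampler.

Let $F$ take values in $\{0,\dots,2^n\}$. Put $t_0=T+2s$, and for all real $t$ define

$$\Delta(t)=F(t_0+t)-F(t_0-t),\qquad G(t)=\min\{\ell\in\mathbb Z_{\ge0}:\Delta(t+s)\le2^\ell\}.$$

Then $G$ is a profile with values in $\{0,\dots,n\}$. If $F,F'$ are $r$-close, then $\Delta(t)\le\Delta'(t+r)$ and symmetrically, so $G,G'$ are $r$-close.

Use the given sampler to draw $\ell\in[G(0),G(T)]$, and set $\lambda=\max\{1,2^{\ell-1}\}$. Then choose $v\in\lambda\mathbb Z$ with probability proportional to the square of

$$u_v=\min\Big\{\big(T+2s-\tau_F(\{v\})\big)_+,\ \big(s-\tau_F([v-\lambda,v+\lambda])\big)_+\Big\}.$$

These weights have three properties.

- *The output is valid.* If $u_v>0$, then $v\in I_F(T+2s)=[F(0),F(2T+4s)]$.
- *At most five weights are nonzero.* Since $\ell\ge G(0)$, the interval $I_F(s)$ has length at most $2^\ell\le2\lambda$. Every $v$ with $u_v>0$ is within $\lambda$ of this interval.
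- *Some weight equals $s$.* If $\ell\ge1$, then $\ell\le G(T)$ gives $\Delta(T+s)>\lambda$. If $\ell=0$, then $\lambda=1$. In both cases $I_F(T+s)$ contains $\lambda$ consecutive integers that include $F(t_0)$. One of them is a multiple $v$ of $\lambda$. It satisfies $\tau_F(\{v\})\le T+s$ and $\tau_F([v-\lambda,v+\lambda])=0$, so $u_v=s$.

If $\ell$ is possible under both inputs, these properties hold for both weight vectors. By (4) and Lemma A.1(d), the conditional $H^2$ is at most $40r^2/s^2$. Lemma A.1(a,b) proves the claim.

Now use $s=j$ at the $j$-th step. The window lengths satisfy $T_0=2$ and $T_j=2T_{j-1}+4j$. After $J$ steps we have a $(\operatorname{tow}(J),T_J,\Lambda_J)$-sampler with

$$T_J\le2^J\Big(2+4\sum_{j\ge1}j2^{-j}\Big)=10\cdot2^J,\qquad\Lambda_J\le16+40\sum_{j\ge1}j^{-2}\le82.$$

Rescaling the argument of the profile gives a $(\operatorname{tow}(J),1,8200\cdot4^J)$-sampler.

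**Choosing the depth.** Let $F$ be arbitrary. Apply the direct sampler to $\log^*F$ with $t_0=3/2$ and $s=1/2$, obtaining

$$\log^*F(1)\le J\le\log^*F(2).$$

Then apply the $(\operatorname{tow}(J),1,8200\cdot4^J)$-sampler to $\min\{F,\operatorname{tow}(J)\}$. This profile agrees with $F$ on $[0,1]$, so the output lies in $[F(0),F(1)]$.

Composition with a nondecreasing function preserves $r$-closeness. Put $n=\max\{F(2),F'(2)\}$. If $n=0$, both outputs are zero. Otherwise, (5) and Lemma A.1(a,b) give

$$H^2\le\big(32(1+\log^*n)+8200\cdot4^{\log^*n}\big)r^2\le10^4\omega(n)r^2.\qquad∎$$

### B.2 Proofs of Lemmas 3.2–3.4: Flows and Reconstruction

*Proof of Lemma 3.2.* Match the points of $x$ and $x'$ optimally. For one matched pair $z,z'$, let $z(t)=z+t(z'-z)$. For all but finitely many $t\in[0,1]$, we have $\frac{d}{dt}\nu_{\{z(t)\}}=\partial V_t$, where

$$V_t(a,k)=(z'_k-z_k)\,\mathbf 1[a_k<z_k(t)<a_k+1]\prod_{j\ne k}(1-|z_j(t)-a_j|)_+.$$

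This is at most $r$ in absolute value. It vanishes unless $\|z(t)-a\|\le1$, which implies $z\in B(a,2)$. Integrate over $t$ and sum over the pairs. ∎

*Proof of Lemma 3.3.* Let $\mu,\mu'$ be consistent with $(L,Y)$. Then $\mu-\mu'=\partial V$ with $|V(a,k)|\le2\kappa L_a$. In particular, the total masses agree.

Fix a finite nonempty $S\subseteq\mathbb Z^3$, and let $S_t$ be the set of lattice nodes within distance $t$ of $S$. Let $t\ge5$ be an integer. The difference $\mu(S_t)-\mu'(S_t)$ is at most the sum of $2\kappa L_a$ over the edges $(a,k)$ with exactly one endpoint in $S_t$.

For such an edge, $\operatorname{dist}(a,S)\in\{t,t+1\}$, so the lattice nodes of $B(a,4)$ lie in $S_{t+5}\setminus S_{t-5}$. Each node belongs to $B(a,4)$ for at most $3\cdot9^3$ edges $(a,k)$, and $2\kappa\cdot3\cdot9^3=1$. Since $L_a$ is at most both $\mu(B(a,4))$ and $\mu'(B(a,4))$, we obtain

$$\mu(S_t)-\mu'(S_t)\le\min\big\{\mu(S_{t+5}\setminus S_{t-5}),\ \mu'(S_{t+5}\setminus S_{t-5})\big\}.$$

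Use the first bound at $t=5$ and the second at $t=10$:

$$\mu(S_5)-\mu'(S_5)\le\mu(S_{10})-\mu(S),\qquad\mu(S_{10})-\mu'(S_{10})\le\mu'(S_{15})-\mu'(S_5).$$

Adding them gives $\mu(S)+\mu(S_5)\le\mu'(S_{10})+\mu'(S_{15})$. Hence $\mu(S)\le\mu'(S_{15})$, and (1) finishes the proof. ∎

*Proof of Lemma 3.4.* All choices below follow a fixed deterministic rule. Take a maximal subset of $\operatorname{supp}\mu$ whose elements, called centers, are more than $4R$ apart. Move the mass at each point of the support to a nearest center. This moves mass by at most $4R$. Form a graph by joining centers at distance at most $10R$.

For the analysis, fix a cloud $x$ and a coupling that witnesses $d(x,\mu)\le R$.

*Every center receives mass at least $1$.* A center $a$ is within $R$ of some point of $x$. The mass coupled to that point lies in $B(a,2R)$, so all of it moves to $a$.

*Every connected component receives integer mass.* The mass coupled to one location of $x$ is an integer. It moves to centers within $5R$ of that location, and these centers lie in one component.

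The vertices of any finite connected graph can be listed so that consecutive vertices are at graph distance at most $3$ (Sekanina, 1960). List each component in this way, so that consecutive centers are within $30R$. If its mass is $m$, tile $[0,m)$ in this order by half-open intervals whose lengths are the masses of the centers.

For $j=0,\dots,m-1$, place one output point at the center whose interval contains $j$, and send to it the mass represented by $[j,j+1)$. All intervals have length at least $1$, so $[j,j+1)$ meets at most two consecutive ones. This step moves mass by at most $30R$. ∎

### B.3 Proof of Theorem 4.1: Certifying CFS

We use the normalization $\delta=560$.

**Part 1.** The measure $\nu_x$ is consistent with $(L,Y)$, since $\nu_x=Y-\partial Z$ and $\nu_x(B(a,4))\ge x(B(a,3))\ge L_a$. The feasible flows in Step 3 therefore form a nonempty compact polytope. By Lemma 3.3, $d(x,\mu)\le1+15=16$. By Lemma 3.4, the output satisfies $d(x,y)\le16+34\cdot16=560$.

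**Part 2.** Put $r=d(x,x')$. Since $H^2\le2$ and $D_\delta(x)\ge1$, we may assume $r\le1$. By Lemma A.1(a), it suffices to compare the laws of $(L,Y)$.

The profiles $F_a,F_a'$ are $r$-close, and $\max\{F_a(2),F_a'(2)\}\le x(B(a,5))$. By Theorem 3.1 and independence, the laws of $L$ satisfy

$$H^2\le10^4r^2\sum_a\omega\big(x(B(a,5))\big).$$

Fix a value of $L$ that is possible under both inputs, and let $V$ be the flow of Lemma 3.2. Then $|V(a,k)|\le rL_a$, so $V(a,k)=0$ when $L_a=0$. Under input $x'$,

$$Y=\nu_x+\partial(Z+V).$$

This is the formula for input $x$, with $\zeta(a,k)$ shifted by $V(a,k)/(\kappa L_a)$ on edges with $L_a>0$. Each shift is at most $r/\kappa$ in absolute value and vanishes unless $x(B(a,2))>0$. By Lemma A.1(a–c), the conditional laws of $Y$ satisfy

$$H^2\le3\Big(\frac{\pi r}{2\kappa}\Big)^2\,\#\{a:x(B(a,2))>0\}.$$

Combine the two bounds using Lemma A.1(b). Lemma A.2(b), applied to the balls $B(a,5)$, gives $H^2(K_x,K_{x'})\le CD_\delta(x)r^2$. Undoing the normalization proves Part 2.

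**Part 3.** This follows from Part 2 and Lemma A.1(e). ∎

### B.4 Proof of Theorem 4.2: Optimality

Rescale so that $\delta=1$. Fix an integer $\gamma>0$ with $\gamma^2\ge2^{30}/(1-p)$, and put $k=\gamma^2$. Define

$$b_j=2^{j+10},\qquad m_0=2,\qquad m_{j+1}=b_j^{\,m_j}.$$

We claim that $2(j+10)m_j\le\operatorname{tow}(j+4)$. This holds for $j=0$, and the induction step is

$$2(j+11)m_{j+1}\le m_{j+1}^2=2^{2(j+10)m_j}\le\operatorname{tow}(j+5).$$

In particular, $m_j\le\operatorname{tow}(j+4)$.

**Step 1: Forming groups.** Partition space into cubic blocks of side $6k$, each a union of cells. Consider a block containing $n\ge1$ points of $x$.

- If $n\ge k$, divide its points into $k$ groups of size at least $n'=\lfloor n/k\rfloor$. Give each group the depth $J=\max\{j:m_j\le n'+1\}$.
- If $n<k$, form one group of depth $J=0$.

Let group $i$ have $n_i$ points and depth $J_i$. In both cases $n_i\ge m_{J_i}-1$. Put $w_i=2^{J_i}$ and $W=\sum_iw_i^2$.

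In the first case, $n'<m_{J+1}$ gives $\log^*n'\le J+5$, and $n\le2kn'$. By Lemma A.2(a), $4^J\ge c_p\omega(n)$. This also holds in the second case, since $n<k$. A block has $(6k)^3$ cells, each containing at most $n$ points. Hence

$$W\ge c_pD_1(x). \tag{6}$$

Suppose first that $W<k$, so that $D_1(x)\le C_p$. Let $m=\lceil1/(1-p)\rceil$. The $d$-balls of radius $1$ around the translates $x+3je_1$, $j=1,\dots,m$, are disjoint, as one sees from the mean first coordinate. One of them has $K_x$-probability at most $1-p$. Its complement has probability at least $p$ under $K_x$, and at most $1/3$ under the corresponding translate. So $R_p(K,x)\le3m$, which proves the theorem in this case.

From now on assume $W\ge k$. Each weight either equals $1$ or is repeated $k$ times, so

$$w_i^2\le W/k\quad\text{for all }i. \tag{7}$$

In a block with lowest corner $o$, assign to the groups distinct segments from $o+3je_2+[0,3]e_1$, $0\le j<k$. All assigned segments are at mutual distance at least $3$. Any cloud obtained by placing the points of each group on its segment is within distance $6k$ of $x$. We take $A_p=6k$.

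**Step 2: Encoding a real number in a group.** Fix a group of depth $J$ and a number $\theta\in\mathbb R$. Put $T_j=3\cdot2^{j-J}$ for $0\le j\le J$. We construct profiles $F^j$ with values in $\{0,\dots,m_j-1\}$, starting from

$$F^0(t)=\mathbf 1[t\ge(1-\theta)T_0/2].$$

For each $j<J$, draw an independent uniform string $z^j$ of $m_j$ digits in base $b_j$. Identify such strings with the integers in $\{0,\dots,m_{j+1}-1\}$. Let $I^j_v$ be the interval of those integers that share their first $v$ digits with $z^j$. These intervals contain $z^j$ and decrease with $v$. Define

$$F^{j+1}(t)=\begin{cases}\min I^j_{F^j(t)},&t<T_j,\\[2pt]\max I^j_{F^j(2T_j-t)},&t\ge T_j.\end{cases}$$

This function is nondecreasing. Given $F^j$, it depends only on the first $F^j(T_j)$ digits of $z^j$.

For a fixed string, the construction preserves $r$-closeness. To see this, let $F^j,\widetilde F^j$ be $r$-close. We check $F^{j+1}(t)\le\widetilde F^{j+1}(t+r)$ in three cases.

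- If $t+r<T_j$, use $F^j(t)\le\widetilde F^j(t+r)$.
- If $t\ge T_j$, use $\widetilde F^j(2T_j-t-r)\le F^j(2T_j-t)$.
- Otherwise, $F^{j+1}(t)\le z^j\le\widetilde F^{j+1}(t+r)$.

The other inequality is symmetric.

Finally, parametrize the group's segment by $[0,3]$, and place its $l$-th point at

$$\inf\big(\{t\in[0,3]:F^J(t)\ge l\}\cup\{3\}\big).$$

For $r$-close profiles, these positions differ by at most $r$.

Apply this construction to all groups, with independent strings. Denote by $x(\theta)$ the cloud obtained from a vector $\theta=(\theta_i)$. Since $T_0=3/w_i$ for group $i$, for fixed strings we have

$$d(x(\theta),x(\theta'))\le\max_i\frac{3|\theta_i-\theta_i'|}{2w_i}. \tag{8}$$

**Step 3: Decoding a sign.** Given a cloud $y$ and the strings, we decode group $i$ as follows. Let $v^J$ count the points of $y$ that are within distance $1$ of its segment and whose first coordinate is at most that of the segment's midpoint. For $j=J-1,\dots,0$, let $v^j$ be the length of the common prefix of $v^{j+1}$ and $z^j$. If $v^{j+1}\ge m_{j+1}$, set $v^j=0$ instead. Put $\beta_i(y)=1$ if $v^0\ge1$, and $\beta_i(y)=-1$ otherwise.

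Now let $y\sim K_{x(\theta)}$. Say that a *collision* occurs at level $j$ if $v^{j+1}<m_{j+1}$ and $v^{j+1}$ agrees with $z^j$ in digit number $F^j(T_j)+1$.

Condition on $\theta$, on all other strings, and on the first $F^j(T_j)$ digits of $z^j$. These determine $x(\theta)$. The number $v^{j+1}$ is computed from $y$ and the strings of higher levels, so it is conditionally independent of the next digit of $z^j$. That digit is uniform. The probability of any collision in group $i$ is therefore at most

$$\sum_{j\ge0}1/b_j=2^{-9}. \tag{9}$$

Suppose $d(x(\theta),y)\le1$ and group $i$ has no collision. We claim that

$$F^j(0)\le v^j\le F^j(T_j)\quad\text{for all }j.$$

Consider $j=J$. The points of $y$ within distance $1$ of the segment are exactly those matched to the group. The first $F^J(0)$ points of the group are at position $0$, so their matches are counted. The points with index above $F^J(3)$ are at position $3$, so their matches are not counted.

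If the claim holds at level $j+1$, then $v^{j+1}\in I^j_{F^j(0)}$, which gives $v^j\ge F^j(0)$. The absence of a collision gives $v^j\le F^j(T_j)$. This proves the claim. At level $0$, it shows that under the same assumptions

$$\beta_i(y)=\operatorname{sign}\theta_i\quad\text{whenever }|\theta_i|>1. \tag{10}$$

**Step 4: Detecting an attack.** Put $\eta_i=\gamma w_i/\sqrt W$. Then $\sum_i\eta_i^2=\gamma^2$, and $\eta_i\le1$ by (7).

Draw $u_i$ with density proportional to $e^{-|u|/512}$, and uniform signs $s_i$, all independent of one another and of the strings. Set $\theta_i=u_i+\eta_is_i$. By (8),

$$d(x(u),x(\theta))\le\frac{3\gamma}{2\sqrt W}. \tag{11}$$

Define

$$\rho_i=\tanh(\eta_i/512),\qquad\Gamma=\sum_i\eta_i\rho_i,\qquad S(y)=\sum_i\eta_is_i\beta_i(y),\qquad E=\{y:S(y)\le\Gamma/4\}.$$

Since $\tanh t\ge t/2$ on $[0,1]$, we have $\Gamma\ge\gamma^2/1024$. Therefore

$$\alpha:=\frac{16\gamma^2}{\Gamma^2}\le\frac{2^{24}}{\gamma^2}\le\frac{1-p}{64}.$$

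*The clean input.* If $y\sim K_{x(u)}$, the signs are independent of $y$ and the strings. Hence $\mathbb E\,S(y)^2=\gamma^2$, and Chebyshev's inequality gives

$$\mathbb E\,K_{x(u)}(E^c)\le\alpha. \tag{12}$$

*The attacked input.* Let $y\sim K_{x(\theta)}$. Given $\theta$, the signs are independent of $y$ and the strings. They are also conditionally independent of one another, and Bayes' rule gives their means:

$$\bar s_i=\tanh\frac{|\theta_i+\eta_i|-|\theta_i-\eta_i|}{1024}.$$

Thus $|\bar s_i|\le\rho_i$ always, and $\bar s_i=\rho_i\operatorname{sign}\theta_i$ when $|\theta_i|>1$. Conditionally on $\theta$, $y$ and the strings, the variance of $S(y)$ is at most $\gamma^2$. Hence, except with probability $\alpha$,

$$\Big|S(y)-\sum_i\eta_i\bar s_i\beta_i(y)\Big|<\Gamma/4. \tag{13}$$

Call group $i$ *bad* if it has a collision or $|\theta_i|\le1$. The density of $\theta_i$ is at most $2^{-10}$, so by (9) a group is bad with probability at most $2^{-8}$. By Markov's inequality, except with probability $1/64$,

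$$\sum_{i\text{ bad}}\eta_i\rho_i\le\Gamma/4. \tag{14}$$

If $d(x(\theta),y)\le1$ and (14) holds, then (10) gives $\sum_i\eta_i\bar s_i\beta_i(y)\ge\Gamma/2$. If (13) also holds, then $y\notin E$. Consequently,

$$\mathbb E\,K_{x(\theta)}\big(E\cap\{y:d(x(\theta),y)\le1\}\big)\le\alpha+\frac1{64}\le\frac1{32}. \tag{15}$$

*Fixing the randomness.* By Markov's inequality, the quantity averaged in (12) exceeds $1-p$ with probability at most $1/64$. The quantity averaged in (15) is at least $1/6$ with probability at most $6/32$. Choose $u$, the signs and the strings so that neither event occurs. Faithfulness then gives

$$K_{x(u)}(E)\ge p,\qquad K_{x(\theta)}(E)<\frac16+\frac13=\frac12.$$

Take $x^0=x(u)$. By (11) and (6), $R_p(K,x^0)\le3\gamma/(2\sqrt W)\le C_p/\sqrt{D_1(x)}$. ∎

### B.5 Proof of Corollary 4.3: The Optimal Radius

Applied to a binary classifier, Theorem 4.1 shows that CFS satisfies $R_p(K,x)\ge c_p\delta/\sqrt{D_\delta(x)}$ at every cloud. Together with Lemma A.2(c) and Theorem 4.2, this proves the first statement.

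For the second, let $\bar n=\lceil N/M\rceil$, so that $\log^*\bar n=\log^*(N/M)$. If $n\le2^{\bar n}$, then $\omega(n)\le4\omega(\bar n)$. Otherwise, $\omega(n)\le Cn/\log_2n\le Cn/\bar n$. A cloud in the unit ball occupies at most $CM$ cells, so

$$D_\delta(x)\le CM\omega(\bar n)+CN/\bar n\le C'M\omega(\bar n).$$

Hence CFS attains the stated order.

Conversely, distribute the $N$ points as evenly as possible among $\Theta(M)$ cells in the Euclidean ball of radius $1/2$, using at most $N$ cells. Each of these cells receives at least $c\bar n$ points. By Lemma A.2(a), this cloud has $D_\delta(x)\ge c'M\omega(\bar n)$. If $\sqrt3A_p\delta\le1/2$, the cloud $x^0$ given by Theorem 4.2 lies in the unit ball. ∎

### B.6 Proof of Theorem 4.4: Additive Noise

Let $G$ be the event $\max_i\|\epsilon_i\|\le\delta$. For signs $s_1,\dots,s_N$, put $\xi=N^{-1}\sum_is_i\epsilon_{i,1}$. Averaging over uniform signs shows that some fixed choice satisfies $\mathbb E[\xi^2\mathbf 1_G]\le\delta^2/N$. For this choice,

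$$\Pr\big[G\text{ and }|\xi|\le4\delta/\sqrt N\big]\ge\frac23-\frac1{16}>\frac12. \tag{16}$$

For $t\ge1/2$, let $x^t$ be the list with $x^t_i=ts_ie_1$. The statistic $T(y)=N^{-1}\sum_i|y_{i,1}|$ is permutation invariant. Since $\delta<1/2$, on $G$ we have $T(x^t+\epsilon)=t+\xi$.

Put $t_j=1/2+9j\delta/\sqrt N$ for $1\le j\le\lceil1/(1-p)\rceil$. The sets

$$E_j=\{y:|T(y)-t_j|\le4\delta/\sqrt N\}$$

are disjoint, so one of them satisfies $\Pr[x^{1/2}+\epsilon\in E_j]\le1-p$. By (16), it also satisfies $\Pr[x^{t_j}+\epsilon\in E_j]>1/2$. Take $x=x^{1/2}$, $x'=x^{t_j}$ and $E=E_j^c$. ∎
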